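# A SHORT PROOF OF TWO RISK BOUNDS FOR WAVELET LINEAR ESTIMATORS OF DENSITY DERIVATIVES IN MIXTURES WITH VARYING MIXING PROPORTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** Prakasa Rao (2010) bounded the $L_2$ and $L_\infty$ risks of a wavelet linear estimator of the $d$-th derivative of a component density, based on independent observations from mixtures with known proportions. We derive both bounds from one variance computation and prove the approximation estimates that they need. The derivative is assumed square integrable. The $L_2$ bound holds on balls of $B^s_{2,q}$, provided the squared integer translates of the $d$-th derivative of the scaling function have a bounded sum. The $L_\infty$ bound holds on balls of $W^{r+1}_\infty$ for a compactly supported scaling function of class $C^r$, $r\ge d$, and its factor $N^{-1/3}$ improves to $N^{-1/2}$.

**Key words** Derivatives of a density, wavelets, projection estimators, mixtures, varying mixing proportions.

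## 1. Introduction

Consider $N$ objects, each drawn from one of $M$ populations. The population of the $i$-th object is not recorded, but the probability $w_\nu(i)$ that it is the $\nu$-th one is known. A measurement on an object from population $\nu$ has an unknown density $h_\nu$. The measurements $X_1,\dots,X_N$ are independent, and $X_i$ has the density

$$p_i(x)=\sum_{\nu=1}^M w_\nu(i)h_\nu(x). \tag{1.1}$$

For a fixed component $\ell$ and an integer $d\ge0$, the function to be estimated is $f=h_\ell^{(d)}$.

Maiboroda [9] estimated the component distributions by weighting the observations. Pokhyl'ko [10] introduced wavelet estimators of the component densities and returned to their uniform convergence in [11]. Prakasa Rao [12] extended the linear estimator to derivatives. His main results, Theorems 6.1 and 6.2, bound its $L_2$ and $L_\infty$ risks. For one population and $d=0$, Giné and Nickl [7] obtained sharp uniform bounds by empirical process methods. Fan *et al.* [6] treat grouped observations with unknown proportions by kernel methods.

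The purpose of this note is to give a simpler proof of the two theorems of [12]. The original argument passes through three lemmas on the projection kernel. For the $L_2$ risk it then quotes the wavelet characterization of Besov spaces and an embedding theorem. For the $L_\infty$ risk it quotes an interpolation inequality, which requires a bound on the derivative of the random error, and three approximation results from Härdle *et al.* [8].

None of these is used here. The random error lies in the approximation space $V_j$, where both of its norms are controlled by the sum of its squared coefficients. The expectation of that sum is bounded in one line. The uniform bias is handled by applying Taylor's formula twice, first to the scaling function and then to $f$. The proofs need neither a kernel nor a primary wavelet, and they give explicit constants and a stronger $L_\infty$ bound.

One point in the statement needs correction. Theorem 6.1 of [12] is printed with an unspecified Besov index $p$, while its proof takes $p=2$. We prove it for $p=2$. Remark 5.3 shows that the printed statement is false for every other $p$, and that it holds for $p>2$ if the supports are compact and the constant may depend on them.

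The individual ideas are classical. Summing the variances of the coefficients is Čencov's method [4] (cf. Birgé [2], Section 1.1.2). Inequality (2.3) is a standard comparison of norms (cf. Birgé and Massart [3]). That smoothness forces approximation order is also well known (cf. Battle [1], Ron [13]). Our expansion at a dyadic point is adapted from the proof of vanishing moments in Daubechies [5], Theorem 5.5.1. We apply it directly to the approximation error, which saves the passage from the scaling function to the wavelet and back to the projection. The contribution of this note is the reduction of both theorems to these few steps.

## 2. Preliminaries on Scaling Functions

Let $\phi\in L_2(\mathbb R)$ be a real function with orthonormal integer translates. Put $\phi_{jk}(x)=2^{j/2}\phi(2^jx-k)$, and let $V_j$ be the closed span of $\{\phi_{jk}:k\in\mathbb Z\}$. As usual, we assume that $V_j\subset V_{j+1}$ for all $j\in\mathbb Z$ and that the union of these spaces is dense in $L_2(\mathbb R)$. The orthogonal projection onto $V_j$ is

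$$P_jg=\sum_k\Big(\int g\,\phi_{jk}\Big)\phi_{jk}. \tag{2.1}$$

If $\phi$ is continuous with compact support, the sum is locally finite, and it defines a continuous function $P_jg$ for every locally integrable $g$.

Derivatives may be understood in the weak sense. When $\phi^{(m)}$ exists, define

$$\kappa_m^2=\operatorname*{ess\,sup}_x\sum_k\phi^{(m)}(x-k)^2 .$$

This is finite if, for example, $|\phi^{(m)}(x)|\le c(1+|x|)^{-1}$. Integration over $[0,1]$ gives $\|\phi^{(m)}\|_2\le\kappa_m$, and rescaling gives

$$\sum_k\phi_{jk}^{(m)}(x)^2\le\kappa_m^2\,2^{(2m+1)j}\quad\text{a.e.} \tag{2.2}$$

Apply the Cauchy–Schwarz inequality to $v(x)=\sum_kc_k\phi_{jk}(x)$ and use (2.2) with $m=0$. The result is

$$\|v\|_\infty\le\kappa_0\,2^{j/2}\|v\|_2,\qquad v\in V_j. \tag{2.3}$$

## 3. Approximation in Besov Spaces and Sobolev Spaces

Let $D_n=P_{n+1}-P_n$. For $s>0$ and $1\le p,q\le\infty$, the Besov class $F_{s,p,q}(L)$ is defined, as in [12], by the condition

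$$\|P_0f\|_p+\Big(\sum_{n\ge0}\big(2^{ns}\|D_nf\|_p\big)^q\Big)^{1/q}\le L, \tag{3.1}$$

with a supremum when $q=\infty$. If $f\in F_{s,2,q}(L)$, then $\|D_nf\|_2\le L2^{-ns}$. Hence, for $j\ge0$,

$$\|f-P_jf\|_2^2=\sum_{n\ge j}\|D_nf\|_2^2\le\frac{L^2}{1-4^{-s}}\,2^{-2js}. \tag{3.2}$$

The Sobolev space $W_p^m$ consists of the functions $f\in L_p(\mathbb R)$ with $f^{(m)}\in L_p(\mathbb R)$. Its norm is $\|f\|_p+\|f^{(m)}\|_p$.

**Lemma 3.1.** *Let $r\ge0$ be an integer, and let $\phi\in C^r$ be supported in $[-\delta,\delta]$. Then, for $f\in W_\infty^{r+1}$ and $j\ge0$,*

$$\|f-P_jf\|_\infty\le C_r\,\|f^{(r+1)}\|_\infty\,2^{-j(r+1)},\qquad C_r=\big(1+2\kappa_0\sqrt\delta\,\big)\frac{(2\delta)^{r+1}}{(r+1)!}.$$

*Proof.* Fix $x$ and $j$, and let $J=\{y:|y-x|\le2\delta2^{-j}\}$. For continuous $g$, put $\Lambda g=g(x)-P_jg(x)$. Every $\phi_{jk}$ that is nonzero at $x$ is supported in $J$, so $P_jg(x)=P_j(g1_J)(x)$. By (2.3),

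$$|\Lambda g|\le|g(x)|+\kappa_02^{j/2}\|g1_J\|_2\le\big(1+2\kappa_0\sqrt\delta\,\big)\sup_J|g|. \tag{3.3}$$

We show by induction that $\Lambda(y^m)=0$ for $0\le m\le r$. Suppose this holds for all smaller exponents, which is no assumption when $m=0$. Since $\phi$ is nonzero and has compact support, it is not a polynomial. The continuous function $\phi^{(m)}$ is therefore nonzero at some dyadic rational $t$. For large $n$, the function

$$g_n(y)=\phi(t+2^{-n}y)$$

is the translate of $\phi(2^{-n}\cdot)\in V_{-n}\subset V_0$ by the integer $2^nt$. Thus $g_n\in V_0\subset V_j$, and $\Lambda g_n=0$.

Expand $\phi$ at $t$ to order $m$. The terms of $g_n$ of degree less than $m$ are annihilated by $\Lambda$, and the remainder is $o(2^{-nm})$ uniformly on $J$. Hence, by (3.3),

$$0=2^{nm}\Lambda g_n\longrightarrow\frac{\phi^{(m)}(t)}{m!}\,\Lambda(y^m)\qquad(n\to\infty),$$

which completes the induction.

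Now let $Q$ be the Taylor polynomial of $f$ at $x$ of order $r$. Then $\Lambda f=\Lambda(f-Q)$, and

$$\sup_J|f-Q|\le\|f^{(r+1)}\|_\infty\frac{(2\delta2^{-j})^{r+1}}{(r+1)!}.$$

The lemma follows from (3.3). □

## 4. Estimation of the $d$-th Derivative of a Component Density

Choose numbers $a_\ell(1),\dots,a_\ell(N)$ such that

$$\frac1N\sum_{i=1}^Na_\ell(i)w_\nu(i)=\delta_{\ell\nu},\quad1\le\nu\le M,\qquad\text{and put}\quad A=\frac1N\sum_{i=1}^Na_\ell(i)^2. \tag{4.1}$$

Such numbers exist when the vectors $w_1,\dots,w_M\in\mathbb R^N$ are linearly independent. In [12] they are chosen to minimize $A$, which is written $\langle\mathbf a_\ell,\mathbf a_\ell\rangle_N$ there. Any choice will do for our purpose. The estimator of $f=h_\ell^{(d)}$ at level $j\ge0$ is

$$\hat f_j=\sum_k\hat c_k\phi_{jk},\qquad\hat c_k=\frac{(-1)^d}{N}\sum_{i=1}^Na_\ell(i)\,\phi_{jk}^{(d)}(X_i). \tag{4.2}$$

This is the estimator (5.2) of [12], written in terms of its coefficients. As in [12], one may omit indices $k$ for which $\phi_{jk}$ vanishes on the support of $h_\ell$. Doing so leaves $P_jf$ unchanged and only removes nonnegative terms from the sum in (5.2) below.

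We work under the following condition.

**(C)** $\kappa_d<\infty$ and $f\in L_2(\mathbb R)$.

Under (C), both $\phi$ and $h_\ell$ belong to $W_2^d$, so their product may be integrated by parts. Indeed $h_\ell\in L_2(\mathbb R)$, because its Fourier transform is bounded and is square integrable after multiplication by $\xi^d$.

**Remark 4.1.** Condition (C) adds nothing to the assumptions of [12]. Both theorems there assume $f\in L_2(\mathbb R)$. The estimator is constructed there from a scaling function whose derivatives up to order $d+1$ decay rapidly, and this gives $\kappa_d<\infty$.

The kernel condition used in [12] also suffices. Let $K(x,y)=\sum_k\phi(x-k)\phi(y-k)$. Lemma 6.2 of [12] states an envelope condition for $K$, but its proof uses the bound $|\partial_x^dK(x,y)|\le F(x-y)$ with $F\in L_2(\mathbb R)$. The numbers $\phi^{(d)}(x-k)$ are the coefficients of $\partial_x^dK(x,\cdot)$ in the system $\{\phi_{0k}\}$, so this bound and Bessel's inequality give $\kappa_d\le\|F\|_2$.

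## 5. Properties of the Estimator $\hat f_j$

**Lemma 5.1.** *Under condition (C),*

$$E\|\hat f_j-P_jf\|_2^2\le\kappa_d^2A\,\frac{2^{(2d+1)j}}{N}. \tag{5.1}$$

*Proof.* By (1.1) and (4.1), $N^{-1}\sum_ia_\ell(i)p_i=h_\ell$. Therefore

$$E\hat c_k=(-1)^d\int h_\ell\,\phi_{jk}^{(d)}=\int f\phi_{jk}.$$

Orthonormality of the $\phi_{jk}$ and independence of the $X_i$ now give

$$E\|\hat f_j-P_jf\|_2^2=\sum_k\operatorname{Var}\hat c_k\le\frac1{N^2}\sum_{i=1}^Na_\ell(i)^2\,E\sum_k\phi_{jk}^{(d)}(X_i)^2. \tag{5.2}$$

Since $X_i$ has a density, (2.2) bounds the inner sum almost surely, and (5.1) follows. □

**Theorem 5.1.** *Suppose that (C) holds and that $f\in F_{s,2,q}(L)$, where $s>0$ and $1\le q\le\infty$. Then, for every $j\ge0$,*

$$E\|\hat f_j-f\|_2^2\le\kappa_d^2A\,\frac{2^{(2d+1)j}}{N}+\frac{L^2}{1-4^{-s}}\,2^{-2js}. \tag{5.3}$$

*Proof.* The function $\hat f_j-P_jf$ lies in $V_j$, and $P_jf-f$ is orthogonal to $V_j$. Add (5.1) and (3.2). □

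**Remark 5.1.** This gives Theorem 6.1 of [12] with $p=2$, without its restriction $q\le2$. No smoothness is required of the other components. The choice $2^j\simeq N^{1/(2s+2d+1)}$ yields a bound of order $(A+1)N^{-2s/(2s+2d+1)}$.

**Theorem 5.2.** *Suppose that $\phi\in C^r$ has compact support, where $r\ge d$, and that $f\in L_2(\mathbb R)\cap W_\infty^{r+1}$ with $\|f^{(r+1)}\|_\infty\le\gamma$. Then, for every $j\ge0$,*

$$E\|\hat f_j-f\|_\infty\le\kappa_0\kappa_dA^{1/2}\,\frac{2^{(d+1)j}}{N^{1/2}}+C_r\gamma\,2^{-j(r+1)}. \tag{5.4}$$

*Proof.* Here $\kappa_0$ and $\kappa_d$ are finite, so (C) holds. By (2.3) and Lemma 3.1,

$$\|\hat f_j-f\|_\infty\le\kappa_02^{j/2}\|\hat f_j-P_jf\|_2+C_r\gamma\,2^{-j(r+1)}.$$

Take expectations, and use $EY\le(EY^2)^{1/2}$ together with (5.1). □

**Remark 5.2.** Theorem 6.2 of [12] asserts a bound of the form (5.4) with $N^{1/3}$ in place of $N^{1/2}$, so it follows. For bounded $A$, balancing the terms of (5.4) gives the rate $N^{-(r+1)/(2(r+d+2))}$. The bound of [12] gives $N^{-(r+1)/(3(r+d+2))}$. (The additional factor $2$ in the exponent printed in Remark 6.2 there does not follow from that bound.) We do not claim that (5.4) is optimal. For $M=1$ and $d=0$, Proposition 1 of [7] gives a better rate by means of entropy bounds.

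**Remark 5.3.** We finally consider Besov indices $p\ne2$. Nothing above depends on this remark.

Let $p>2$, let $\phi$ be supported in $[-\delta,\delta]$, and let $f$ be supported in an interval of length $T$. For $n\ge0$, Hölder's inequality gives

$$\|D_nf\|_2\le(T+4\delta)^{1/2-1/p}\|D_nf\|_p.$$

Thus, under (C), the bound (5.3) holds for such $f\in F_{s,p,q}(L)$, with $L$ multiplied by $(T+4\delta)^{1/2-1/p}$.

On the other hand, for each $p\ne2$ there is an $L$ for which no bound

$$E\|\hat f_j-f\|_2^2\le C\big(A2^{(2d+1)j}/N+2^{-2js}\big) \tag{5.5}$$

holds with one constant $C$ throughout $F_{s,p,q}(L)$. Take $M=1$ and $a_1(i)=1$. Since $\hat f_j\in V_j$, letting $N\to\infty$ in (5.5) would give

$$\|f-P_jf\|_2\le\sqrt C\,2^{-js} \tag{5.6}$$

for every $f\in F_{s,p,q}(L)$ that is the $d$-th derivative of a density.

Choose $r>d$ with $s<r+1$, and a Daubechies scaling function and wavelet $\psi$ of class $C^{r+1}$ (cf. [5]). We may assume that $\psi$ is supported in $[0,\lambda]$ with $\lambda$ an integer. Its moments up to order $d$ vanish, so $\psi=\Psi^{(d)}$ for a function $\Psi$ supported in $[0,\lambda]$ with integral zero.

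Let $b$ be a compactly supported $C^\infty$ density that is positive on $[0,1]$, and put $b_R(x)=R^{-1}b(x/R)$ for $R\ge1$. By (3.3) and Lemma 3.1, the functions $P_0b_R^{(d)}$ and $2^{n(r+1)}D_nb_R^{(d)}$ are uniformly $O(1/R)$. Their supports have length $O(R)$. Hence all the $b_R^{(d)}$ lie in $F_{s,p,q}(L-1)$ for some fixed $L$.

Fix $T\in\{2^n:n\in\mathbb Z\}$ and let $R=\max(1,\lambda T)$. For large $j$, define

$$U(x)=\frac{2^{-j(s+d)}}{T^{1/p}\|\psi\|_p}\sum_{k=0}^{2^jT-1}\Psi(2^jx-\lambda k),\qquad u=U^{(d)}.$$

The function $U$ has integral zero, is supported in $[0,R]$, and tends to zero uniformly as $j\to\infty$. So $b_R+U$ is a density for large $j$. Moreover $u=D_ju$ and $2^{js}\|u\|_p=1$, so that $b_R^{(d)}+u\in F_{s,p,q}(L)$. Apply (5.6) to $b_R^{(d)}$ and to $b_R^{(d)}+u$. Since $P_ju=0$, we obtain

$$2\sqrt C\ge2^{js}\|u\|_2=T^{1/2-1/p}\,\|\psi\|_2/\|\psi\|_p .$$

This fails for small $T$ when $p<2$, and for large $T$ when $p>2$.
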